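# Learning Latent-Variable PCFGs in Few Rounds: Lower Bounds and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral algorithm of Cohen, Stratos, Collins, Foster and Ungar (2014) learns a latent-variable PCFG with a sample bound that can grow as $\sigma^{-8}$, where $\sigma$ is a singular value of a feature moment matrix. We determine the best exponent of $1/\sigma$, up to factors polynomial in the problem size $S$, for learners that take a short summary of each example and may revise the summaries between rounds. For grammars with a fixed number $m\ge2$ of hidden states and parse trees of bounded size, learned to constant error, the exponent is 6 with $o(\log S)$ rounds and 2 with $\omega(\log S)$ rounds. Both lower bounds are unconditional. The original algorithm attains the exponent 6 in one round, and a new algorithm that rebuilds the inside features attains the exponent 2. If learning parity with noise is hard, 2 is also optimal for polynomial-time learners that see whole trees.

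**Keywords:** latent-variable PCFGs, spectral learning, lower bounds, adaptivity

## 1. Introduction

Spectral methods learn latent-variable models by linear algebra on a few moments. They escape the known hardness results by assuming that a moment matrix is well conditioned, and their sample requirements grow as the conditioning gets worse. For latent-variable PCFGs (L-PCFGs), Cohen et al. (2014) ask for

$$\gamma^{-2}\,\sigma^{-4}\,\xi^{-4}\,\epsilon^{-2}$$

examples per non-terminal, times a polynomial in the size of the problem. Here $\epsilon$ is the $\ell_1$ error and $\gamma$ is the smallest binary rule probability. The singular value $\sigma$ measures the correlation between inside and outside features, and $\xi\ge\sigma$ measures how well the inside features separate the hidden states. In the worst case the bound grows as $\sigma^{-8}$.

Cohen et al. also emphasize that their algorithm makes one pass over the data after an SVD, where EM makes twenty or thirty. In this paper we show that the dependence on $\sigma$ is governed by the number of times the learner may change the statistics it collects.

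We consider learners that work in rounds and extract a few bits from each example. The bits may be any function of the entire parse tree, and computation is unrestricted. The table gives the exponent of $1/\sigma$ for a fixed number $m\ge 2$ of hidden states, trees of bounded size and constant error. Factors polynomial in the problem size $S$ are ignored.

| Learner | Exponent of $1/\sigma$ |
|---|---|
| Spectral algorithm, as analyzed by Cohen et al. | at most 8, with a factor $\gamma^{-2}$ |
| Best learner with between 1 and $o(\log S)$ rounds | exactly 6 |
| Best learner with $\omega(\log S)$ rounds | exactly 2 |
| Best polynomial-time learner given whole trees | exactly 2, if noisy parity is hard |

Thus no constant number of refinement rounds improves on the exponent of the spectral algorithm. Slightly more than logarithmically many rounds divide it by three.

The argument has three parts:

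- *A family of hard grammars.* Section 6 constructs two-state grammars whose parameters are arranged in levels. A level is visible to short summaries only with strength about $\sigma\xi^2$ until the level below it has been learned.
- *Lower bounds.* Section 7 shows that about $\sigma^{-2}\xi^{-4}$ examples are needed with few rounds, and about $\sigma^{-2}$ with any number (Theorem 5). Theorem 6 extends the second bound, conditionally, to efficient learners with whole trees.
- *Matching algorithms.* Section 8 sharpens the bound for the spectral algorithm to $\sigma^{-2}\xi^{-4}\epsilon^{-2}$, with no $\gamma$ (Theorem 7). For bounded trees and fixed $m$, Theorem 8 uses further rounds to remove the polynomial dependence on $\xi$.

## 2. Related Work

Spectral learning of L-PCFGs builds on the work of Hsu et al. (2009) on hidden Markov models and of Bailly et al. (2010) on tree automata. The fourth power of an inverse singular value also appears in the bounds of Hsu et al. (2009) and Parikh et al. (2012). Kearns et al. (1994) and Mossel and Roch (2005) embedded noisy parity in automata and HMMs, which shows that some condition is needed for efficient learning. Our grammars start from that embedding. To our knowledge, the optimal exponent for learning the distribution, and its dependence on rounds, had not been determined.

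Statistical lower bounds are known for recovering parameters from weak signals: see Abraham et al. (2021) for two-state HMMs, Perry et al. (2019) for a sixth-power law arising from third moments, and Balanov et al. (2026) for a general theory. Those bounds compare distributions that are nearly identical. Such an argument cannot work here. With whole trees and unlimited time, minimum-distance estimation over a net of grammars needs no dependence on $\sigma$ (Devroye and Lugosi, 2001).

Our model of learning goes back to Ben-David and Dichterman (1998), and is closely related to statistical queries (Kearns, 1998). That interaction can help in such models was shown by Kasiviswanathan et al. (2011), Daniely and Feldman (2019), and Dagan and Feldman (2020). The masked parity of Kasiviswanathan et al. already uses one secret to conceal another. Our proof uses $\chi^2$ bounds in the style of Acharya et al. (2020), and a second-moment calculation familiar from planted constraint problems (Feldman et al., 2015). The added difficulty is that the singular value condition forces every hidden state to be partly visible from both sides.

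Narayan and Cohen (2015) cluster spectral representations to estimate L-PCFGs. Mossel (2016) and Korchinski et al. (2026) study the benefit of recovering latent variables level by level in particular hierarchical models. Our algorithm uses barycentric spanners (Awerbuch and Kleinberg, 2008), as do Liu and Moitra (2025) in learning from conditional queries. Its grouping step resembles the compression used to compute distances between known models (Bhattacharyya et al., 2026; Fu, 2026).

## 3. Notation

Vectors are columns, and $[n]=\{1,\dots,n\}$. For a matrix $X$, we write $\|X\|$ for the spectral norm, $\sigma_j(X)$ for the $j$th largest singular value, and $X^+$ for the pseudoinverse. The indicator of a statement is $[\![\cdot]\!]$. A tree $t$ has $|t|$ nodes, not counting words. If its root rule is binary, its two subtrees are $t_1$ and $t_2$.

## 4. L-PCFGs and Learners

This section describes the grammars and then the ways in which a learner may access them.

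### 4.1 Basic Definitions

A *skeletal grammar* is a set of rules $a\to b\,c$ and $a\to\text{word}$, with each non-terminal using rules of only one kind. An L-PCFG gives each non-terminal $a$ a number $m_a\le m$ of hidden states and assigns probabilities to the refined rules.

For a skeletal tree $t$ with root $a$, let $\alpha(t)\in\mathbb R^{m_a}$ list the probability of generating $t$ from each state. If $t$ has binary root rule $x$, then $\alpha(t)=T_x(\alpha(t_1),\alpha(t_2))$ for a bilinear map $T_x$. The probability of $t$ as a complete tree is $p(t)=\pi^a\cdot\alpha(t)$. We assume that every non-terminal has a positive, finite expected number of occurrences.

An *example of type $a$* is an outside tree $o$ and an inside tree $t$ meeting at a node labeled $a$. It is drawn with probability proportional to the probability of the joined tree, so $o$ and $t$ are independent given the hidden state at that node. A *plain example* is a tree drawn from $p$.

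When all trees have the same size, as in our lower bounds, this agrees with the uniform choice of a node in Cohen et al. (2014). When sizes vary, our weighting provides the conditional independence that their proofs use.

We are given features $\phi(t),\psi(o)\in\mathbb R^d$ of Euclidean norm at most 1. With expectations over examples of type $a$, put

$$\Omega^a=\mathbf E[\psi(o)\phi(t)^\top],\qquad I^a=\sum_t\phi(t)\alpha(t)^\top .$$

The instance is *$(\sigma,\xi)$-conditioned* if $\sigma_{m_a}(\Omega^a)\ge\sigma$ and $\sigma_{m_a}(I^a)\ge\xi$ for every $a$.

Let $R^a$ have columns $\mathbf E\big[\psi(o)[\![\text{state}=h]\!]\big]$. Then $\Omega^a=R^a(I^a)^\top$ and $\|R^a\|\le1$, so one may always take $\xi=\sigma$. In that case we say *$\sigma$-conditioned*.

The *error* of an estimate $\hat p$ is $\sum_{|t|\le N}|\hat p(t)-p(t)|$, for a given $N\ge2$. The grammar is *bounded* if every skeletal tree has at most $N$ nodes. The *size* $S$ is the maximum of $N$, $m$, $d$, the number of non-terminals and the number of words.

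### 4.2 Learning in Rounds

The learner knows the skeletal grammar, the features, the numbers $m_a$, and $\sigma,\xi$.

**Definition 1** *An $r$-round, $\ell$-bit learner submits a list of requests in each of $r$ rounds, based on the answers from earlier rounds. A request names a type of example (possibly plain) and a map, possibly randomized, from examples to $\{0,1\}^\ell$. It is answered by applying the map to a fresh example. The learner uses $M$ examples if it never makes more than $M$ requests. It reaches error $\epsilon$ if its output has error at most $\epsilon$ with probability at least $2/3$.*

A statistic $X\in[-1,1]$ can be summarized by a bit that equals 1 with probability $(1+X)/2$. By Hoeffding's inequality, $Q$ expectations can then be estimated to within $\tau$ from $O(Q\tau^{-2}\log 2Q)$ examples. The model therefore includes moment methods, EM and gradient methods when these are run on approximate expectations, with one round per iteration.

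## 5. Roadmap

Section 6 builds the hard grammars and proves the three facts about them that we need. Section 7 states the lower bounds, which are proved in Appendix A. Section 8 gives the algorithms, which are analyzed in Appendix B, and derives the exponents.

## 6. A Family of Hard Grammars

We give the construction, then its properties, and then an example that explains the choice of parameters.

### 6.1 The Construction

Fix positive integers $n$, $D$ and $J\le K$, and a number $\rho\in(0,1)$.

**The tree.** We build a binary tree whose nodes are called *gates*. A *hub of level 0* is a leaf. A *hub of level $j\ge1$* has two subtrees. Each is a fixed full binary tree with $J$ leaves, in which every leaf is replaced by a hub of level $j-1$. The root is a hub of level $D$, so there are $N=2(2J)^D-1$ gates.

Set $i(g)=1$ for every hub $g$. For any other gate, let $i(g)$ be the sum of $i$ over its two children. Thus $1\le i(g)\le J$, and both children of a hub have $i=J$.

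Let $\lambda=1/(8N)$ and $\theta=1-4\lambda$. For the edge $e$ from a gate $g$ to its child $g'$, put

$$\lambda_{g',e}=\lambda\rho^{\,i(g')},\qquad \lambda_{g,e}=\lambda\rho^{\,K-i(g')}.$$

**The distribution.** Each edge carries a hidden spin $h_e\in\{\pm1\}$. Each gate has an unknown *table* $s_g:[n]\to\{\pm1\}$. It produces an output $w_g$, which consists of $x_g\in[n]$, a sign $z_g$, and a sign $y_{g,e}$ for each incident edge $e$. Relative to the uniform distribution, spins and outputs have joint density

$$\prod_g\Big(1+\theta\,z_g\,s_g(x_g)\prod_{e\ni g}h_e+\sum_{e\ni g}\lambda_{g,e}\,y_{g,e}\,h_e\Big).\tag{1}$$

Each factor is at least $\lambda$ and averages to 1 over $w_g$. It is therefore the conditional density of $w_g$ and the spins just below $g$, given the spin above $g$.

**The grammar.** A leaf emits $w_g$ as its word. An internal gate $g$ records $w_g$ in the labels of its children. If $e$ is its left edge, the right child is labeled by its own name and $y_{g,e}$. The left child is labeled by its own name and the remaining coordinates of $w_g$.

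The hidden state of a node is the spin above it, and the root has one state. This makes Eq. 1 a bounded L-PCFG with $m=2$. Its skeletal trees correspond one-to-one to output vectors $(w_g)$. We write $\mu$ for the uniform distribution on them.

**The features.** At a gate $g'$ joined to its parent $g$ by $e$, take $\phi=(1,y_{g',e})/\sqrt2$ and $\psi=(1,y_{g,e})/\sqrt2$. The first can be read from the inside tree, and the second from the sibling's label. At the root take $\phi=\psi=(1,0)$. Neither the skeletal grammar nor the features depend on the tables.

### 6.2 Properties of the Construction

To expand Eq. 1, we choose one term at each gate. Call the gate *idle* if the term is 1, *full* if it is the $\theta$ term, and *leaking along $e$* if it is the $\lambda_{g,e}$ term.

A choice survives averaging over the spins exactly when each spin is used by both endpoints of its edge or by neither. Call such a choice $\mathbf c$ a *configuration*. Its weight $\mathrm{wt}(\mathbf c)$ is the product of the chosen coefficients, and its character is

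$$\chi_{\mathbf c}=\prod_{g\text{ full}}z_gs_g(x_g)\prod_{g\text{ leaking along }e}y_{g,e}.$$

The density of $p$ relative to $\mu$ is $L=\sum_{\mathbf c}\mathrm{wt}(\mathbf c)\chi_{\mathbf c}$. Distinct characters contain distinct monomials in the signs, so they are orthonormal under $\mu$. A configuration is *mixed* if it is neither all idle nor all full.

**Lemma 2** *The all-full configuration has weight $\theta^N\in[1/2,e^{-1/2}]$. If $|\mathbf c|$ denotes the number of leaking gates, then $\sum_{\mathbf c\text{ mixed}}\lambda^{|\mathbf c|}\le e^{1/4}-1$. Hence the configurations other than the all-idle one have total weight below $0.9$, and $L\ge0.1$.*

*Proof:* The first claim follows from $\theta=1-1/(2N)$. Adjacent gates that do not leak are both full or both idle, so a mixed configuration has a leaking gate. Delete the leaking gates. Each remaining component is adjacent to a leaking gate, and is full exactly when that gate leaks toward it. A mixed configuration is therefore determined by its nonempty set of leaking pairs $(g,e)$. There are fewer than $2N$ pairs, so the sum is at most $(1+\lambda)^{2N}-1\le e^{1/4}-1$. ∎

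**Lemma 3** *The instance is $(\lambda^2\rho^K/2,\ \lambda\rho^J)$-conditioned and has size at most $8nN$. Every refinement of a skeletal rule has probability at least $\lambda/(64n)$. Each non-terminal $a$ occurs with the same probability $\mu(a)\ge1/(8n)$ as under $\mu$, even if $\theta$ is replaced by 0 at some gates.*

*Proof:* Let $e$ join $g$ to its child $g'$. Since $g$ has at least two neighbors, only two configurations contribute to the marginal of $(w_g,y_{g',e})$. One is all idle, and in the other just $g$ and $g'$ leak, both along $e$. The marginal density is $1+\lambda^2\rho^Ky_{g,e}y_{g',e}$, which does not involve $\theta$.

The label of $g'$ is thus uniform on at most $8n$ values and independent of these two signs. It follows that $\Omega^a=\frac12\mathrm{diag}(1,\lambda^2\rho^K)$. The columns of $I^a$ are $(1,\pm\lambda_{g',e})/\sqrt2$, so its singular values are 1 and $\lambda_{g',e}\ge\lambda\rho^J$. At the root both relevant singular values are 1.

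Finally, a gate has at most $16n$ outputs and four choices of lower spins, and its factor in Eq. 1 is at least $\lambda$. ∎

Let $C$ be a connected set of gates with top gate $g_0$. Let $\partial C$ be the set of gates outside $C$ whose parent is in $C$, and define

$$\mathrm{cost}(C)=[\![g_0\ne\text{root}]\!]\,(K-i(g_0))+\sum_{g\in\partial C}i(g).$$

If $C$ is a component of the full gates of $\mathbf c$, then every neighbor of $C$ leaks toward it. Therefore

$$\mathrm{wt}(\mathbf c)\le\lambda^{|\mathbf c|}\rho^{\,\mathrm{cost}(C)}.\tag{2}$$

Write $\#_j(C)$ for the number of hubs of level $j$ in $C$. The sum of $i$ over the children of $g$, minus $i(g)$, equals $2J-1$ at a hub of positive level, $-1$ at a leaf, and 0 elsewhere. Summing over $g\in C$ gives

$$\mathrm{cost}(C)=K+(2J-1)\sum_{j\ge1}\#_j(C)-\#_0(C)-(K-1)[\![\text{root}\in C]\!].\tag{3}$$

**Lemma 4** *Let $D=r+K$, and let $C$ be connected.*

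1. *If $1\le j\le r$ and $C$ contains a hub with level between $j$ and $r$, then $\mathrm{cost}(C)\ge K+2J-1-\#_{j-1}(C)$.*
2. *If $C$ contains a leaf, then $\mathrm{cost}(C)\ge K-\#_0(C)$.*

*Proof:* In either case, if $C$ contains the root then it contains at least $K$ hubs of level above $r$. These outweigh the last term of Eq. 3. This proves part 2.

For part 1, form $C'$ by removing from $C$ the hubs of level $j-1$ and their descendants. It is connected, has the same top gate, and has no leaves. Eq. 3 gives $\mathrm{cost}(C')\ge K+2J-1$. Every gate of $\partial C'$ is either in $\partial C$ or is a removed hub of level $j-1$, which has $i=1$. So $\mathrm{cost}(C')\le\mathrm{cost}(C)+\#_{j-1}(C)$. ∎

### 6.3 An Example

Ignore factors polynomial in $N$, so that $\sigma\approx\rho^K$ and $\xi\approx\rho^J$. Consider a hub $g$ of level $j$, with $1\le j\le r$. The simplest moment that reveals $s_g$ comes from the configuration in which $g$ is full and its three neighbors leak. Its weight is about $\rho^{K-1+2J}\approx\sigma\xi^2$, so detecting it takes about $\sigma^{-2}\xi^{-4}$ examples.

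Much stronger moments involve $s_g$, and the all-full configuration even has constant weight. By Lemma 4, however, every substantially stronger moment also involves the tables of many hubs of level $j-1$. A short summary is unlikely to correlate with a product of many unknown tables. Appendix A turns this into a proof that the learner advances at most one level per round.

## 7. Lower Bounds

The first theorem needs no computational assumption.

**Theorem 5** *For every $\eta\in(0,1)$ there are $c,\sigma_0>0$ with the following property. Let $\sigma\le\sigma_0$ and $\sigma\le\xi\le\sigma^\eta$. There is a family of $(\sigma,\xi)$-conditioned L-PCFGs with $m=2$ and size $S\le\sigma^{-\eta}$, sharing a bounded skeletal grammar and features, in which every refinement of a skeletal rule has probability at least $\sigma^\eta$. If a learner with $\ell\le\eta^{-1}\log_2(1/\sigma)$ bits reaches error $\epsilon<1/2$ on every member using $M$ examples, then:*

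1. *$M\ge\sigma^\eta\cdot\sigma^{-2}\xi^{-4}$ if it has at most $c\log(1/\sigma)$ rounds;*
2. *$M\ge\sigma^\eta\cdot\sigma^{-2}$, whatever the number of rounds.*

*Proof:* See Sections A.1 and A.2. ∎

On this family, the algorithm of Cohen et al. reads one rule and a constant number of further bits from each example. It is thus a one-round learner with $O(\log S)$ bits, and part 1 applies to it as written.

For learners that keep whole trees we use the decisional form of learning parity with noise (LPN). A noisy parity sample is $(v,\,u\cdot v+e)$, where $u\in\mathbb F_2^q$ is a fixed random secret, $v$ is uniform, and $e=1$ with probability $1/20$. The assumption is that no algorithm running in time $\mathrm{poly}(q)$ distinguishes such samples from uniform ones with constant advantage.

**Theorem 6** *Assume LPN, and fix $B>0$ and $0\le E<2$. No learner running in time $\mathrm{poly}(S,1/\sigma)$ reaches error $1/10$ on all $\sigma$-conditioned bounded instances with $m=2$ from $S^B\sigma^{-E}$ whole examples. Here the output must be a function that can be evaluated in polynomial time.*

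*Proof:* See Section A.3. ∎

## 8. Matching Algorithms

The first upper bound is a sharper analysis of the existing estimator. It allows recursive grammars and any $m$. Running times count each feature evaluation as one step.

**Theorem 7** *On any $(\sigma,\xi)$-conditioned instance and for $0<\epsilon\le1$, the estimator of Cohen et al. (2014) can be run as a one-round, one-bit, polynomial-time learner that reaches error $\epsilon$ from $S^{O(1)}\sigma^{-2}\xi^{-4}\epsilon^{-2}$ examples.*

*Proof:* See Sections B.1 and B.2. ∎

To remove the factor $\xi^{-4}$ we replace the inside features by better ones, as shown in Figure 1. In a bounded grammar, let $|a|$ be the largest size of a skeletal tree with root $a$. In phase $j$, call $a$ *active* if $2^{j-1}<|a|\le2^j$, and *finished* if $|a|$ is smaller.

A rule of an active non-terminal has at most one active child, so the active nodes of an inside tree form a path. This path may be long, and we cannot afford one round per node. The algorithm instead improves the features at all active non-terminals at once, by a factor $A$ each time.

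> **Inputs:** A bounded skeletal grammar, features, $\sigma,\xi,\epsilon$, and an integer $A\ge2$. Each execution of a step uses one round.
>
> **(Step 0: SVD)** Project the inside features at each $a$ to $m_a$ dimensions.
>
> For $j=0,\dots,\lceil\log_2N\rceil$:
>
> - **(Step 1: Cells)** Run the spectral estimator on the finished non-terminals. Group their inside trees by the direction of the estimated inside vector.
> - Repeat $\lceil\log(1/\xi)/\log A\rceil$ times:
>   - **(Step 2: Candidates)** Estimate the one-step operators along active paths, and use them to build candidate features.
>   - **(Step 3: Selection)** Estimate the correlation of the candidates with $\psi$. At each active $a$, keep $m_a$ of them as the new inside features.
>
> **(Step 4: Final Parameters)** Run the spectral estimator with the final features.

**Figure 1:** The multi-round algorithm. Section B.3 specifies Steps 1–3.

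**Theorem 8** *On any $(\sigma,\xi)$-conditioned bounded instance and for $0<\epsilon\le1$, the algorithm in Figure 1 is a one-bit learner that reaches error $\epsilon$ with*

$$r=O\Big(\log N\cdot\Big(1+\frac{\log(1/\xi)}{\log A}\Big)\Big)\ \text{rounds and}\quad M=(SA)^{O(m)}\,\frac{r\log r}{\sigma^2\epsilon^2}\ \text{examples}.$$

*Its running time is polynomial in $M$.*

*Proof:* See Section B.3. ∎

The output has the same tensor form as that of Cohen et al., so their inside-outside algorithms apply to it.

**Corollary 9** *Fix $m\ge2$ and a round budget $r(S)\ge1$. Let $E^*$ be the infimum of those $E$ for which, for some $B$, a one-bit learner with $r(S)$ rounds and $S^B\sigma^{-E}$ examples reaches error $1/10$ on all $\sigma$-conditioned bounded instances. Then*

$$E^*=6\ \text{ if } r(S)=o(\log S),\qquad E^*=2\ \text{ if } r(S)=\omega(\log S).$$

*Proof:* Apply Theorem 5 with $\xi=\sigma\to0$. Since $S\le\sigma^{-\eta}$, a budget $o(\log S)$ is eventually below $c\log(1/\sigma)$. We get $E\ge6-\eta(B+1)$ in the first case and $E\ge2-\eta(B+1)$ in the second, for every $\eta$.

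Theorem 7 gives $E^*\le6$. Theorem 8 with $A=1+\lceil\sigma^{-\eta}\rceil$ gives the exponent $2+O(m\eta)$ in $O(\eta^{-1}\log S)$ rounds. This fits a budget $\omega(\log S)$ once $S$ exceeds a constant. For smaller $S$ the number of trees is bounded by a constant, and their probabilities can be estimated directly in one round. ∎

## 9. Discussion

Cohen et al. use two sample sizes: one proportional to $\sigma^{-2}\xi^{-4}$ and one proportional to $\sigma^{-4}\xi^{-4}$. The first turns out to be intrinsic to learning in few rounds. The second, and the factor $\gamma^{-2}$, can be removed. Finding better inside features from data removes $\xi^{-4}$ as well, but in the worst case this takes logarithmically many rounds.

The results have several limits. We have not optimized the polynomial in $S$, and ours involves the feature dimension, whereas that of Cohen et al. does not. Theorem 8 needs bounded trees and is polynomial only for fixed $m$. Theorem 5 concerns short summaries of fresh examples, so it does not cover arbitrary reuse of stored trees. Our hard grammars also contain only some of the possible rules $a\to b\,c$.

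Two questions remain open. One is the exponent with $r=C\log S$ rounds as a function of $C$. The other is whether the exponent 2 can be reached in few rounds for recursive grammars.

## Appendix A. Proofs of Theorems 5 and 6

We first bound the sample size in terms of the parameters of Section 6, and then choose those parameters.

### A.1 The Main Lemma

**Lemma 10** *Let $D=r+K$ and $1\le k\le K$. An $\ell$-bit learner that reaches error $\epsilon<1/2$ for every choice of tables needs*

$$M\ge\frac1{2880\,n\,(\nu^2+2^\ell n^{-k})}.$$

*Here $\nu=\rho^{K+2J-k}$ if it has at most $r$ rounds, and $\nu=\rho^{K-k}$ in general.*

*Proof:* Draw the tables independently and uniformly. In the first case let $U_j$ be the set of hubs with level between $j$ and $r$, for $0\le j\le r$. In the second case let every $U_j$ be the set of leaves. In both cases $U_j\subseteq U_{j-1}$.

*A reference experiment.* Let $L_j$ be the density obtained by replacing $\theta$ with 0 at the gates of $U_j$. In the reference experiment, round $j$ is answered using $L_j$ instead of $L$. Answers before round $j$ then involve no table in $U_{j-1}$. Those tables are therefore still uniform and independent, given the other tables and the requests of round $j$.

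*Two kinds of configuration.* The difference $\Delta=L-L_j$ is the sum over configurations with a full gate in $U_j$. Call such a configuration *heavy* if at least $k$ gates of $U_{j-1}$ are full, and *light* otherwise. Split $\Delta=\Delta_{\rm light}+\Delta_{\rm heavy}$ accordingly.

The all-full configuration is heavy, since $|U_{j-1}|\ge2^K\ge k$. In a light configuration, apply Lemma 4 to a full component that meets $U_j$. By Eq. 2, the weight is at most $\lambda^{|\mathbf c|}\nu$. Lemma 2 then gives $|\Delta_{\rm light}|\le\nu$ pointwise.

*One request.* A non-terminal occurs at most once in a tree, so an example of type $a$ is a tree conditioned on containing $a$. Fix a request of round $j$. Let $F_v(w)$ be the probability of answer $v$ on tree $w$ if $w$ contains $a$, and 0 otherwise. For a plain request there is no condition, and we set $\mu(a)=1$.

By Lemma 3, the real and reference laws of the answer are $P(v)=\mathbf E_\mu[F_vL]/\mu(a)$ and $Q(v)=\mathbf E_\mu[F_vL_j]/\mu(a)$. Using $L\ge0.1$, and omitting answers with $F_v=0$,

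$$\mathrm{KL}(Q\|P)\le\sum_v\frac{(P(v)-Q(v))^2}{P(v)}\le80n\sum_v\frac{(\mathbf E_\mu[F_v\Delta])^2}{\mathbf E_\mu F_v}\le160n\Big(\nu^2+\sum_v\frac{(\mathbf E_\mu[F_v\Delta_{\rm heavy}])^2}{\mathbf E_\mu F_v}\Big).$$

Take a heavy $\mathbf c$ and $k$ of its full gates $g_1,\dots,g_k\in U_{j-1}$. Conditioning on their $x$ coordinates gives

$$\mathbf E_\mu[F_v\chi_{\mathbf c}]=n^{-k}\sum_{x\in[n]^k}s_{g_1}(x_1)\cdots s_{g_k}(x_k)\,u(x).$$

Here $u$ does not depend on these $k$ tables, and $|u(x)|\le\mathbf E_\mu[F_v\mid x]\le1$. The products of table entries are orthonormal as functions of the tables. The mean square of the display is therefore $n^{-2k}\sum_xu(x)^2\le n^{-k}\mathbf E_\mu F_v$.

The heavy weights sum to less than 1, so by Cauchy–Schwarz the same bound holds for the mean square of $\mathbf E_\mu[F_v\Delta_{\rm heavy}]$. Summing over the $2^\ell$ answers, the expected divergence of the request is at most $160n(\nu^2+2^\ell n^{-k})$.

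*Conclusion.* Consider the joint law of the tables, the learner's coins and all answers. By the chain rule, with expectations in the reference experiment,

$$\mathrm{KL}(\text{reference}\,\|\,\text{real})\le160\,nM(\nu^2+2^\ell n^{-k}).$$

Choose a gate lying in every $U_j$. Negating its table changes the expectation of the original all-full character from $\theta^N$ to $-\theta^N$. It therefore moves $p$ by at least $2\theta^N\ge1$ in $\ell_1$. In the reference experiment the output is independent of this table, so it has error below $1/2$ with probability at most $1/2$.

In the real experiment that probability is at least $2/3$. By Pinsker's inequality the divergence is at least $2(1/6)^2=1/18$, and the lemma follows. ∎

### A.2 Proof of Theorem 5

Put $\beta=\eta/25$ and

$$n=\lceil\sigma^{-\beta}\rceil,\qquad k=\Big\lceil\frac{6+1/\eta}\beta\Big\rceil,\qquad K=\lceil k/\beta\rceil,\qquad\rho=\sigma^{(1-3\beta)/K}.$$

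Then $\rho\ge\rho^k\ge\sigma^\beta$ and $2^\ell n^{-k}\le\sigma^6$.

Let $r$ be the largest integer with $16(2K)^{r+K}\le\sigma^{-\beta}$, and set $D=r+K$. Since $K$ depends only on $\eta$, we have $r\ge c\log(1/\sigma)$ for small $\sigma$. For any $J\le K$ we also have $\lambda\ge\sigma^\beta$.

Let $J$ be the largest integer in $[K]$ with $\rho^J\ge\xi\sigma^{-\beta}$. It exists because $\xi\le\sigma^\eta$. We have $\rho^J\le\xi\sigma^{-3\beta}$, by maximality if $J<K$ and by $\xi\ge\sigma$ if $J=K$.

For small $\sigma$, Lemma 3 now gives the stated conditioning, size and rule probabilities. The two values of $\nu$ in Lemma 10 are at most $\sigma^{1-10\beta}\xi^2$ and $\sigma^{1-4\beta}$. Since $\sigma^6\le\sigma^2\xi^4$, we obtain

$$M\ge\frac{\sigma^{20\beta}}{5760\,n\,\sigma^2\xi^4}\qquad\text{and}\qquad M\ge\frac{\sigma^{8\beta}}{5760\,n\,\sigma^2}$$

respectively. For small $\sigma$ these imply the two claims. ∎

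### A.3 Proof of Theorem 6

Suppose the learner exists. Choose $\eta>0$ with $2(1-\eta)>E$. Given the LPN dimension $q$, use the construction with $n=2$, $D=1$ and $J=K=\lceil k/\eta\rceil$, where $k=2q$. Choose a rational $\rho$ with $q^{-C}\le\rho^K\le2q^{-C}$, for a constant $C$ fixed below.

Then $S=O(q)$ and $\sigma=\Theta(q^{-C-2})$. Typed examples can be obtained from plain ones by rejection, by Lemma 3. Hence $M'=O(q^{B+E(C+2)})$ plain trees suffice to run the learner with probability $0.99$.

Let $\Gamma$ be a uniformly random binary matrix with $q$ columns and one row per leaf. Identify $[2]$ with $\mathbb F_2$. Give leaf $g$ the table $s_g(x)=(-1)^{(\Gamma u)_gx}$, where $u$ is the LPN secret, and let all other tables equal 1.

Call a configuration heavy if it has at least $k$ full leaves, and let $L'=1+\sum_{\rm heavy}\mathrm{wt}(\mathbf c)\chi_{\mathbf c}$. Every omitted configuration is mixed. It either has an edge whose endpoints leak toward each other, or has a full component, whose cost is at least $K-k$ by Eq. 3. Hence $|L-L'|\le\rho^{K-k}$.

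As $L\ge0.1$, the divergence between $M'$ samples from $L'$ and from $L$ is at most $10M'\rho^{2(K-k)}=O(M'q^{-2C(1-\eta)})$. Fix $C$ so that this tends to zero.

We sample from $L'$ without knowing $u$, as follows.

1. Choose each heavy $\mathbf c$ with probability $\mathrm{wt}(\mathbf c)/0.9$. This can be done by dynamic programming on the tree, keeping count of full leaves. With the remaining probability, return a uniform tree.
2. Let $X$ be the set of full leaves of $\mathbf c$, and take a fresh sample $(v,b)$. Draw the $x$ coordinates uniformly subject to $\Gamma_X^\top x_X=v$.
3. Draw the signs uniformly, subject to the product of the $z$ and $y$ variables in $\chi_{\mathbf c}$ being $(-1)^b$.

Since $\mathbf c$ is independent of $\Gamma$, the submatrix $\Gamma_X$ has rank $q$ except with probability $2^{q-k}=2^{-q}$. This failure is negligible over polynomially many draws. When the rank is $q$, the $x$ coordinates are uniform and $\chi_{\mathbf c}=(-1)^{b+u\cdot v}$. A noisy parity sample therefore yields density $1+0.9\chi_{\mathbf c}$, and the mixture has density $L'$. A uniform sample yields $\mu$.

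Run the learner on the simulated trees, enforcing its time bounds, and let $\mathcal E=\{t:\hat p(t)>\mu(t)\}$. The all-full character shows that $p$ and $\mu$ are at total variation distance at least $\theta^N/2\ge1/4$. If the learner succeeds, then $p(\mathcal E)-\mu(\mathcal E)\ge1/4-1/10$.

With uniform samples, simulated trees fall in $\mathcal E$ with probability $\mu(\mathcal E)$. Comparing a constant number of further simulated trees with uniform trees thus distinguishes the two cases with constant advantage, contradicting LPN. ∎

## Appendix B. Proofs of Theorems 7 and 8

Section B.1 bounds the error of the spectral estimator in terms of one measure of feature quality. Section B.2 applies the bound to the given features, and Section B.3 shows how to improve them.

### B.1 Stability of the Spectral Estimator

A *frame* at $a$ is a map $\Phi$ from inside trees to $[-1,1]^{m_a}$ for which $G=\sum_t\alpha(t)\Phi(t)^\top$ is invertible. Given a frame, and a bounded function $F$ on inside trees, define

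$$f(t)=G^{-1}\alpha(t),\qquad\langle F\rangle=\sum_tF(t)f(t),\qquad\kappa(a)=\sum_t\|f(t)\|_1,\qquad\Sigma=\mathbf E[\psi\Phi^\top].$$

We call $\langle F\rangle$ the *coordinates* of $F$. They satisfy $\langle y\cdot\Phi\rangle=y$, so $\kappa(a)\ge1$. Conditional independence gives $\mathbf E[\psi F]=\Sigma\langle F\rangle$. We omit the non-terminal from the notation when it is clear.

Suppose that $\sigma_{m_a}(\Sigma)\ge s$, where $s\le1$, and that $\hat\Sigma$ is within $\tau$ of $\Sigma$ in each entry. Put $\delta=2S\tau/s$ and assume $\delta\le1/2$. Then $\|\hat\Sigma^+\|\le2/s$, so $\|\hat\Sigma^+u\|_1\le(\delta/\tau)\|u\|_\infty$ for all $u$. Since $\hat\Sigma^+\hat u-v=\hat\Sigma^+(\hat u-\Sigma v+(\Sigma-\hat\Sigma)v)$, for any $X\ge0$,

$$\|\hat u-\Sigma v\|_\infty\le\tau X\quad\Longrightarrow\quad\|\hat\Sigma^+\hat u-v\|_1\le\delta(\|v\|_1+X).\tag{4}$$

Write $[\![x]\!]$ for the indicator that the root rule is $x$. For a binary rule, the recursion for $\alpha$ gives a bilinear map $B_x$ with

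$$\big\langle[\![x]\!]F_1(t_1)F_2(t_2)\big\rangle=B_x(\langle F_1\rangle,\langle F_2\rangle).$$

The estimator uses $\Sigma$ and the following moments:

- for a binary rule, $D_x(y,y')=\mathbf E\big[\psi[\![x]\!](y\cdot\Phi(t_1))(y'\cdot\Phi(t_2))\big]=\Sigma B_x(y,y')$;
- for a lexical rule, $D_x=\mathbf E[\psi[\![x]\!]]=\Sigma f(x)$;
- for the root, $c^a=\mathbf E_p\big[[\![\text{root}=a]\!]\Phi\big]$, which satisfies $p(t)=c^a\cdot f(t)$.

It sets $\hat f(t)=\hat\Sigma^+\hat D_x(\hat f(t_1),\hat f(t_2))$, or $\hat f(t)=\hat\Sigma^+\hat D_x$ for a lexical rule, and returns $\hat p(t)=\hat c^a\cdot\hat f(t)$.

**Lemma 11** *Suppose that all frames satisfy $\sigma_{m_a}(\Sigma)\ge s$ and $\kappa(a)\le\kappa$, and that all moments are estimated entrywise to within $\tau$. If $12NS^2\kappa^2\delta\le\zeta\le1$, then $\sum_{|t|\le N}\|\hat f(t)-f(t)\|_1\le\kappa\zeta$ at every non-terminal, and $\hat p$ has error at most $2\zeta$.*

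*Proof:* Let $v(t)=B_x(\hat f(t_1),\hat f(t_2))$, or $v(t)=f(t)$ for a lexical rule, and let $e(t)=\hat f(t)-v(t)$. By Eq. 4,

$$\|e(t)\|_1\le\delta\big(\|v(t)\|_1+\|\hat f(t_1)\|_1\|\hat f(t_2)\|_1\big),\tag{5}$$

where the product is read as 1 for a lexical rule. Let $\eta_j$ be the maximum over non-terminals of $\sum_{|t|\le j}\|e(t)\|_1$, with $\eta_0=0$.

For trees with the same root label, define

$$W(t',t)=W_0(t',t)+\Phi(t')\cdot e(t),\qquad W_0(t',t)=[\![\text{same root rule}]\!]\,W(t_1',t_1)W(t_2',t_2),$$

with the same convention for the product. By induction, $\hat f(t)=\langle W(\cdot,t)\rangle$ and $v(t)=\langle W_0(\cdot,t)\rangle$.

A *top* of a tree is obtained by choosing some nodes, none above another, and deleting everything below them. Call the chosen nodes holes. Unrolling the recursion expresses $W(t',t)-[\![t'=t]\!]$ as a sum over the common tops of $t'$ and $t$ with at least one hole. Each term is the product, over the holes, of $\Phi(\text{subtree of }t')\cdot e(\text{subtree of }t)$.

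For fixed $t'$, a top with at most $N$ nodes is determined by the positions of the holes in its own preorder traversal. There are thus at most $\binom Nq$ such tops with $q$ holes. For $j\le N$ we obtain

$$\sum_{|t|\le j}\big|W(t',t)-[\![t'=t]\!]\big|\le(1+\eta_j)^N-1.\tag{6}$$

The same bound holds for $W_0$ with $\eta_{j-1}$, since its root is not a hole.

Suppose $\eta_{j-1}\le\zeta/(2N)$. Then Eq. 6 gives $\sum_{|t|\le j}\|v(t)\|_1\le2\kappa$ and $\sum_{|t|<j}\|\hat f(t)\|_1\le2\kappa$. A non-terminal has at most $S^2$ rules, so Eq. 5 gives

$$\eta_j\le\delta(2\kappa+4S^2\kappa^2)\le\zeta/(2N).$$

By induction, the right side of Eq. 6 is at most $e^{\zeta/2}-1\le\zeta$ for $j=N$. This proves the first claim.

For the second, $c^a\cdot\hat f(t)=\sum_{t'}p(t')W(t',t)$ has error at most $\zeta$. Replacing $c^a$ by $\hat c^a$ adds at most $2S\kappa\tau\le\zeta$. ∎

### B.2 Proof of Theorem 7

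**Lemma 12** *Suppose $\|\hat\Omega-\Omega\|\le\sigma/4$, and let $\hat U$ hold the top $m_a$ right singular vectors of $\hat\Omega$. Then $\Phi=\hat U^\top\phi$ is a frame with $\sigma_{m_a}(\Sigma)\ge\sigma/2$ and $\kappa(a)\le2m^{3/2}/\xi$.*

*Proof:* We have $\Sigma=\Omega\hat U$ and $\sigma_{m_a}(\hat\Omega\hat U)\ge3\sigma/4$, which gives the first bound.

A unit vector $u$ in the range of $\hat U$ equals $\hat\Omega^\top z$ for some $z$ with $\|z\|_2\le4/(3\sigma)$. It is thus within $1/3$ of $\Omega^\top z$, which lies in the range of $I^a$. Hence $\|(I^a)^\top u\|_2\ge\xi/2$, and $G=(I^a)^\top\hat U$ has $\|G^{-1}\|\le2/\xi$. The second bound follows from $\sum_t\|\alpha(t)\|_1\le m$. ∎

With this frame and $\hat\Sigma=\hat\Omega\hat U$, the estimator of Section B.1 is that of Cohen et al. Each moment of $\Phi$ is a linear combination of the corresponding moments of $\phi$, with coefficients of total magnitude at most $S$.

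There are $S^{O(1)}$ moments of $\phi$, and they can all be requested in one round. By Lemmas 11 and 12 with $\zeta=\epsilon/2$, accuracy $\sigma\xi^2\epsilon/S^{O(1)}$ suffices. The bound in Section 4.2 completes the proof. ∎

### B.3 Proof of Theorem 8

Set

$$\kappa_0=6m^2(N+1),\qquad s=\frac\sigma{3S},\qquad\zeta=\frac1{12\kappa_0N},\qquad\beta=\frac1{3\kappa_0A}.$$

We maintain $\sigma_{m_a}(\Sigma)\ge s$ for all frames, and $\kappa(a)\le\kappa_0$ for all finished $a$. By Lemma 12, Step 0 establishes the first property and gives $\kappa(a)\le\kappa_0/\xi$ everywhere. We analyze one phase, assuming that all estimates have the requested accuracy.

#### B.3.1 Step 1: Cells

The children of a finished non-terminal are finished. Apply Lemma 11 to these non-terminals, obtaining $\hat f$ with $\sum_t\|\hat f(t)-f(t)\|_1\le\kappa_0\zeta$.

Partition the inside trees of each finished non-terminal into *cells*, by rounding the coordinates of $\hat f(t)/\|\hat f(t)\|_1$ down to multiples of $\zeta/m$. Trees with $\hat f(t)=0$ form one more cell. There are $S^{O(m)}$ cells.

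The *letter* at an active node consists of its rule and the cells of its finished children. Let $\Lambda=S^{O(m)}$ bound the number of letters at a non-terminal. The *spelling* of a tree with an active root is the sequence of letters along its active path. Define

$$Z^a=\{\langle F\rangle:\ |F|\le1,\ F\text{ depends only on the spelling}\}.$$

The next lemma says that spellings retain at least half of every signal.

**Lemma 13** *For active $a$, any frame at $a$, and any vector $u$, we have $\sum_t|u\cdot f(t)|\le2\max_{z\in Z^a}u\cdot z$.*

*Proof:* A kernel $W$ acts on functions by $(HW)(t)=\sum_{t'}H(t')W(t',t)$. Its norm on $\ell_1$ is its largest absolute row sum.

At a finished non-terminal, let $W(t',t)$ be zero unless the two trees share a cell on which $\hat f\neq0$. In that case let it be $\|\hat f(t)\|_1$ divided by the sum of $\|\hat f\|_1$ over the cell. Then $W$ has norm at most 1, and $\|(\hat fW)(t)-\hat f(t)\|_1\le\zeta\|\hat f(t)\|_1$.

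It follows that $e=fW-f$ satisfies $\sum_t\|e(t)\|_1\le4\kappa_0\zeta=1/(3N)$. The kernel $E(t',t)=\Phi(t')\cdot e(t)$ therefore has norm at most $1/(3N)$, and $fW=f(\mathrm{Id}+E)$.

Now fix the sequence of rules on the active path below $a$. On these trees, $u\cdot f$ is a function $H$ of the at most $N$ finished subtrees attached to the path, and it is multilinear in their vectors $f$. Applying $W$ in every argument of $H$ thus has the same effect as applying $\mathrm{Id}+E$ in every argument. The result has $\ell_1$ norm at least

$$\big(2-(1+1/(3N))^N\big)\|H\|_1\ge\|H\|_1/2.$$

On the other hand, $W$ only redistributes or discards the total of each cell. So the result has norm at most the sum, over spellings, of the absolute value of the total of $H$ on that spelling. Summed over all rule sequences, this last quantity is $\max_{z\in Z^a}u\cdot z$. ∎

#### B.3.2 Step 2: Candidates

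Suppose that $\kappa(a)\le\kappa$ for all active $a$, where $\kappa\ge1$ is known. From now on $x$ denotes a letter, $b(x)$ its active child, and $t_\downarrow$ the subtree at that child. If there is no active child, let $b(x)$ be a dummy symbol $\bot$ with one tree, $\Phi=f=1$, and $Z^\bot=[-1,1]$.

There are matrices $B_x$ with $\langle[\![x]\!]F(t_\downarrow)\rangle=B_x\langle F\rangle$. Splitting a function according to the first letter gives the Minkowski sum

$$Z^a=\sum_xB_xZ^{b(x)}.\tag{7}$$

Estimate $\Sigma$ and $D_x=\mathbf E[\psi[\![x]\!]\Phi(t_\downarrow)^\top]=\Sigma B_x$ accurately enough that $\delta\le\beta/(6m\Lambda)$. For vectors $y_x$ with entries in $[-1,1]$, write

$$y=\sum_xB_xy_x,\qquad\hat y=\hat\Sigma^+\sum_x\hat D_xy_x.$$

Eq. 4 gives $\|\hat y-y\|_1\le\delta(\|y\|_1+m\Lambda)$, and hence also $\|\hat y-y\|_1\le2\delta(\|\hat y\|_1+m\Lambda)$. Therefore

$$\|\hat y-y\|_1\le\beta\quad\text{whenever }\min(\|y\|_\infty,\|\hat y\|_\infty)\le2.\tag{8}$$

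Long products of the estimated operators may be very inaccurate. We avoid them by keeping only vectors in the unit cube, where Eq. 8 applies.

Put $V^\bot=\{\pm1/\kappa\}$, and process the active $a$ in increasing order of $|a|$. Let $V^a$ be the set of points $z\in(\beta\mathbb Z)^{m_a}\cap[-1,1]^{m_a}$ for which there exist $y_x\in\mathrm{conv}\,V^{b(x)}$ with $\|\hat y-z\|_\infty\le2\beta$. Membership is a linear program. For each $z\in V^a$, record one solution as convex combinations $y_x=\sum_{z'}q(z'\mid z,x)\,z'$. We regard the sets $V^a$ as disjoint.

Let $\omega$ assign a vector $\omega(z)\in[-1,1]^{m_a}$ to each point of each $V^a$, including $V^\bot$. Define $F_z^\omega=\omega(z)$ for $z\in V^\bot$. For $z\in V^a$ and a tree $t$ with first letter $x$, define

$$F_z^\omega(t)=\omega(z)\cdot\Phi(t)+\sum_{z'}q(z'\mid z,x)\,F_{z'}^\omega(t_\downarrow).$$

These functions are linear in $\omega$, and $|F_z^\omega|\le m(N+1)$.

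**Lemma 14** *For each active $a$, we have $\kappa^{-1}Z^a\subseteq\mathrm{conv}\,V^a$. Moreover, with $\beta'=\max(3\beta,1/\kappa)$, there is an $\omega$ such that $\langle F_z^\omega\rangle=z/\beta'$ for every $z\in V^a$.*

*Proof:* The inclusion holds at $\bot$, and we proceed by induction. Let $y\in\kappa^{-1}Z^a$. Then $\|y\|_\infty\le1$, because $\kappa(a)\le\kappa$. By Eq. 7 and the induction hypothesis, $y=\sum_xB_xy_x$ with $y_x\in\mathrm{conv}\,V^{b(x)}$.

Since $1/\beta$ is an integer, $y$ lies in a grid box contained in $[-1,1]^{m_a}$. By Eq. 8, every corner of this box is within $2\beta$ of $\hat y$ and so belongs to $V^a$. This proves the inclusion.

For $z\in V^a$, let $y$ be the true value $\sum_xB_xy_x$ for the recorded solution. Eq. 8 gives $\|z-y\|_\infty\le3\beta$, so we may set $\omega(z)=(z-y)/\beta'$. On $V^\bot$ set $\omega(z)=z/\beta'$. By induction,

$$\langle F_z^\omega\rangle=\frac{z-y}{\beta'}+\sum_xB_x\frac{y_x}{\beta'}=\frac z{\beta'}.\qquad∎$$

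The learner does not know this $\omega$. The next step handles all choices of $\omega$ at once.

#### B.3.3 Step 3: Selection

Let $\mathcal F^a$ consist of the components of $\phi$, the components of the current frame, and all functions $F_z^\omega/(m(N+1))$ with $z\in V^a$. Every member is bounded by 1.

We use the following result of Awerbuch and Kleinberg (2008). Given a linear optimization oracle for a compact set spanning $\mathbb R^k$, one can find in polynomial time $k$ members such that every member is a combination of them with coefficients in $[-2,2]$.

**Lemma 15** *From one round of $(SA)^{O(m)}$ expectations, estimated to within $\sigma/(SA)^{O(m)}$, one can select at each active $a$ a new frame from $\mathcal F^a$ in which every member of $\mathcal F^a$ has coordinates in $[-3,3]$.*

*Proof:* The number of points $z$ and the dimension of $\omega$ are $(SA)^{O(m)}$. By linearity in $\omega$, we obtain estimates $\hat u(F)$ of $\mathbf E[\psi F]$ for all $F\in\mathcal F^a$, to within the $\tau$ of Step 2. For the current frame we reuse the columns of $\hat\Sigma$.

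Put $\hat c(F)=\hat\Sigma^+\hat u(F)$. Then $\|\hat c(F)-\hat\Sigma^+\Sigma\langle F\rangle\|_1\le\delta$. The set of vectors $\hat c(F)$ contains the standard basis. It is a union of $(SA)^{O(m)}$ points and linear images of cubes, so linear optimization over it is immediate.

Apply the quoted result to select $F_1,\dots,F_{m_a}$, and let $\hat C$ have columns $\hat c(F_l)$. Since the standard basis is in the set, the entries of $\hat C^{-1}$ lie in $[-2,2]$.

Let $X=\hat C^{-1}\hat\Sigma^+\Sigma$. Then $\|X\langle F\rangle\|_\infty\le2+2\delta\le9/4$ for every $F\in\mathcal F^a$. The matrix $Y$ with columns $X\langle F_l\rangle$ differs from the identity by at most $2m\delta\le1/4$ in the $\ell_\infty$ operator norm. It is therefore invertible, and the $F_l$ form a frame. The new coordinates of $F$ are $Y^{-1}X\langle F\rangle$, whose entries have magnitude at most $\frac43\cdot\frac94=3$. ∎

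#### B.3.4 Completing the Proof

Replace all active frames simultaneously, and mark the new quantities with primes. Since $\mathcal F^a$ contains the components of $\phi$, we have $\Omega=\Sigma'H$ for a matrix $H$ with entries in $[-3,3]$. Hence $\sigma_{m_a}(\Sigma')\ge\sigma/(3S)=s$, which preserves the first invariant.

Let $P$ convert old coordinates to new ones. By Lemmas 14 and 15, $\|Pz\|_\infty\le3\beta'm(N+1)$ on $V^a$. Consequently $\|Pz\|_\infty\le3\kappa\beta'm(N+1)$ on $Z^a$. Applying Lemma 13 to each row of $P$ gives

$$\kappa'(a)\le6m^2(N+1)\,\kappa\beta'=\max(\kappa/A,\ \kappa_0).$$

After $\lceil\log(1/\xi)/\log A\rceil$ repetitions, the bound has fallen from $\kappa_0/\xi$ to $\kappa_0$. This establishes the second invariant for the next phase. After the last phase, Lemma 11 applies with $\kappa=\kappa_0$ and with $\epsilon/2$ in place of $\zeta$, so Step 4 has error at most $\epsilon$.

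The number of rounds can be read from Figure 1. Each round estimates $(SA)^{O(m)}$ expectations of statistics in $[-1,1]$, and accuracy $\sigma\epsilon/(SA)^{O(m)}$ suffices for all of them. Hoeffding's inequality and a union bound over the rounds give the stated $M$.

The linear programs have size $(SA)^{O(m)}$. To evaluate a feature on a tree, compute all earlier frames and cells at all nodes, in the order in which they were built. The running time is therefore polynomial in $M$. ∎

## References

K. Abraham, Z. Naulet, and E. Gassiat. Fundamental limits for learning hidden Markov model parameters. arXiv:2106.12936, 2021.

J. Acharya, C. L. Canonne, Y. Liu, Z. Sun, and H. Tyagi. Interactive inference under information constraints. arXiv:2007.10976, 2020.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 2008.

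R. Bailly, A. Habrard, and F. Denis. A spectral approach for probabilistic grammatical inference on trees. In *Proceedings of ALT*, 2010.

A. Balanov, T. Bendory, and D. Edidin. Sample complexity of weak-signal latent-variable models. arXiv:2610.24770, 2026.

S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *Journal of Computer and System Sciences*, 56(3), 1998.

A. Bhattacharyya, G. Cormode, Y. Fu, and K. S. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.

S. B. Cohen, K. Stratos, M. Collins, D. P. Foster, and L. Ungar. Spectral learning of latent-variable PCFGs: Algorithms and sample complexity. *Journal of Machine Learning Research*, 15:2399–2449, 2014.

Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In *Proceedings of STOC*, 2020.

A. Daniely and V. Feldman. Locally private learning without interaction requires separation. In *Proceedings of NeurIPS*, 2019.

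L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. In *Proceedings of STOC*, 2015.

Y. Fu. On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235, 2026.

D. Hsu, S. M. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. In *Proceedings of COLT*, 2009.

S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 40(3), 2011.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6), 1998.

M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. In *Proceedings of STOC*, 1994.

D. J. Korchinski, A. Favero, and M. Wyart. Learn from your own latents and not from tokens: A sample-complexity theory. arXiv:2605.27734, 2026.

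A. Liu and A. Moitra. Model stealing for any low-rank language model. In *Proceedings of STOC*, 2025.

E. Mossel. Deep learning and hierarchical generative models. arXiv:1612.09057, 2016.

E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. In *Proceedings of STOC*, 2005.

S. Narayan and S. B. Cohen. Diversity in spectral learning for natural language parsing. In *Proceedings of EMNLP*, 2015.

A. P. Parikh, L. Song, M. Ishteva, G. Teodoru, and E. P. Xing. A spectral algorithm for latent junction trees. In *Proceedings of UAI*, 2012.

A. Perry, J. Weed, A. S. Bandeira, P. Rigollet, and A. Singer. The sample complexity of multireference alignment. *SIAM Journal on Mathematics of Data Science*, 1(3), 2019.
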